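# Out-of-Distribution Detection Is as Learnable as Classification: Dominating the ROC Curve of Every Transformer on Arbitrary Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning theory of out-of-distribution (OOD) detection is largely negative. For transformers, it requires a finite input domain even when inliers and outliers never overlap. We show that both restrictions disappear if the detector may remember the unlabeled inputs it has already processed.

We construct a detector that is trained on inliers only, answers each input on arrival, and receives no feedback. It outputs valid p-values. On an arbitrary stream, at all false-alarm levels and on all time windows simultaneously, its ROC curve is within $\epsilon$ of the best rule in a given class chosen in hindsight. Up to a logarithmic term over a square root, $\epsilon$ is four times the ordinary generalization gap of the class on inliers, and about half of that gap is unavoidable. This yields necessary and sufficient conditions for learnability. For VC dimension $d$, training size of order $n$ and stream length $T$, the optimal rate is $\sqrt{d/\min(n,T)}$ once $d$ exceeds a squared logarithm. The results cover softmax transformers with unbounded real weights and inputs.

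## 1 Introduction

A deployed classifier meets inputs unlike its training data and should flag them. Its designer has samples of the in-distribution (ID) data but cannot know which outliers will arrive. Fang et al. (2022) cast this task in the PAC framework and proved several impossibility theorems. Zhou et al. (2024) carried that framework over to transformers.

**Theorem 1.1 (Zhou et al., 2024, informal).** *Under a condition on the loss, transformers learn OOD detection over all pairs of non-overlapping ID and OOD distributions if and only if the input domain is finite.*

This excludes continuous inputs, and Zhou et al. leave overlap as future work. The theory also does not bound the quantities reported in practice, FPR@95 and AUROC. We ask:

> *With no outliers in training and no distributional assumption on those that arrive, can a detector do as well as the best transformer chosen with full knowledge of them? If so, under exactly what conditions, and at what rate?*

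A detector frozen after training cannot (Appendix D.1). We therefore let it keep the unlabeled inputs it has seen, as test-time methods already do (Yang et al., 2023), and we compare detectors at matched false-alarm levels.

Three obstacles remain. The detector is never told which past inputs were outliers. On arbitrary sequences, even thresholds on a line cannot be learned online from full labels (Littlestone, 1988). Finally, the best rules at different levels need not be nested, whereas a single score must serve all levels.

Our **main contributions** are the following.

**(1)** One detector dominates the ROC curves of a whole class, on every window of an arbitrary stream, while controlling false alarms in every round (Theorem 3.1).

**(2)** Matching lower bounds characterize learnability, both for each fixed ID distribution and distribution-free (Theorem 3.2 and Corollary 3.3).

**(3)** For transformers we obtain FPR@95 and AUROC guarantees on infinite domains with arbitrary overlap (Theorem 3.4 and Corollary 3.5).

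**(4)** The detector is a polynomial-time reduction to weighted binary classification. Its only auxiliary outliers are held-out *inliers*, deliberately labeled as outliers.

## 2 Notations and preliminaries

**Notations.** Let $\mu$ be the unknown ID distribution on an input space $\mathcal X$. A *test* is a measurable function $h:\mathcal X\to[0,1]$, read as the probability of flagging an input. Its *level* is $\mu(h)=\int h\,d\mu$. For a finite multiset $U$, write $U(h)=\sum_{x\in U}h(x)$. A *window* is a nonempty interval $I\subseteq\{1,\dots,T\}$. The letters $C,c_0,d_0$ denote universal positive constants.

Every class $H$ of tests is assumed to contain $0$ and to be closed under $h\mapsto1-h$. We make the usual assumption that suprema over $H$ are measurable. The *generalization gap* of $H$ is
$$G_N(H)=\mathbb E_{z_1,\dots,z_N\sim\mu}\ \sup_{h\in H}\Big|\frac1N\sum_{i=1}^Nh(z_i)-\mu(h)\Big| .$$
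It is unchanged by adding constants, complements or convex combinations. By Jensen's inequality, $G_N$ is nonincreasing and $NG_N$ is nondecreasing. A binary class of VC dimension $d$ has $G_N\le C\sqrt{d/N}$ (Vershynin, 2018, Theorem 8.3.23).

**Detectors.** A detector receives $3n$ independent samples from $\mu$ and then processes a stream $x_1,\dots,x_T$. Before round $t$, it forms a distribution function $F_t(\cdot\mid x)$ on $[0,1]$ for each $x$, using its sample, its coins and $x_1,\dots,x_{t-1}$. It then sees $x_t$ and outputs $P_t\sim F_t(\cdot\mid x_t)$. At level $\alpha$, the input is flagged if $P_t\le\alpha$. No label is ever revealed.

The stream is any fixed sequence. By conditioning, it may also be any random sequence independent of the training sample and the coins.

**Definition 2.1 (Validity).** A run is *valid* if $\mu(F_t(\alpha\mid\cdot))\le\alpha$ for all $t\le T$ and $\alpha\in[0,1]$.

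In a valid run, a fresh inlier is flagged with probability at most $\alpha$ in each round, given the training sample and the past.

**Definition 2.2 (Domination).** A run *$\epsilon$-dominates $H$ on a window $I$* if
$$\#\{t\in I:P_t\le\mu(h)+\epsilon\}\ \ge\ \sum_{t\in I}h(x_t)-\epsilon|I|\qquad\text{for all }h\in H .$$

Theorem 3.4 converts this count into a guarantee on the outliers alone.

**Definition 2.3 (Learnability).** A detector *achieves $\epsilon$ under $\mu$* if, for every stream, with probability at least $3/4$ its run is valid and $\epsilon$-dominates $H$ on $\{1,\dots,T\}$. The class is *stream-learnable under $\mu$* if $\epsilon\to0$ is achievable as $n=T\to\infty$. It is *distribution-free stream-learnable* if the same detectors and tolerances work for all $\mu$.

**The transformer hypothesis space.** We use the architecture of Zhou et al. (2024). An input is a sequence of $\tau$ real vectors. It passes through an embedding, $l$ blocks of softmax attention and ReLU feed-forward layers, and a readout with $K+1$ logits. The budget $m$ lists the five integers that fix the size of a block.

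An input is flagged either when logit $K+1$ is the largest, or when the softmax or energy score is below a threshold, strictly or weakly. Let $H^{(l,m)}$ consist of these tests for all real parameters and thresholds, together with their complements and the constants $0,1$. Let $W$ be the number of parameters and $d_{l,m}$ the VC dimension.

## 3 Theoretical results

### 3.1 OOD detection on arbitrary streams

**A sufficient condition, with its rate.** We allow several classes at once, so that the architecture need not be chosen in advance.

**Theorem 3.1.** *Let $H_1,\dots,H_J$ be classes of tests, let $\delta\in(0,1)$, and put $\Lambda=\ln(2JnT/\delta)$. There is a detector such that, for every $\mu$ and every stream, with probability at least $1-\delta$:*

1. *the run is valid;*
2. *for every $j$ and every window $I$, the run $\epsilon$-dominates $H_j$ on $I$, where*
$$\epsilon=4\,G_N(H_j)+\frac{C\Lambda}{\sqrt N},\qquad N=\min(n,|I|).\tag{1}$$

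*The detector uses $\mathrm{poly}(J,n,T)$ arithmetic operations and calls to exact weighted empirical risk minimization over the classes $H_j$.*

The outliers do not enter (1), and neither does any sequential complexity measure.

**Necessity.** The generalization gap cannot be avoided.

**Theorem 3.2.**

1. *For every $H$ and $\mu$, any detector that achieves $\epsilon$ under $\mu$ has $\epsilon\ge\frac12G_T(H)-2/\sqrt T$. This holds even if it knows $\mu$.*
2. *Let $H$ be binary and shatter $d$ points, where $d_0\le d\le\min(n,T)$. Any detector that achieves $\epsilon$ under every $\mu$ has $\epsilon\ge c_0\sqrt{d/\min(n,T)}$.*

The two theorems immediately give a characterization.

**Corollary 3.3 (Necessary and sufficient conditions).** *A class is stream-learnable under $\mu$ if and only if $G_N(H)\to0$. A binary class is distribution-free stream-learnable if and only if its VC dimension $d$ is finite. If $\max\{d_0,\ln^2(2nT)\}\le d\le\min(n,T)$, the optimal distribution-free tolerance is*
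$$\Theta\Big(\sqrt{d/\min(n,T)}\Big).$$

This is also the minimax excess risk of supervised binary classification with $\min(n,T)$ labeled examples.

### 3.2 Overlapping distributions and transformers

**From counts to ROC curves.** In a *mixed stream*, a fixed hidden set $O$ of rounds carries outliers. For $t\notin O$, the point $x_t$ is drawn from $\mu$ independently of the earlier points. The outliers are arbitrary: they may drift, depend on earlier points, or lie in the support of $\mu$. As before, the stream is independent of the training sample and the coins.

For a window with outlier fraction $\pi=|I\cap O|/|I|>0$, define
$$\mathrm{ROC}_I(\alpha)=\frac{\#\{t\in I\cap O:P_t\le\alpha\}}{|I\cap O|},\qquad 
\mathrm{ROC}^*_{I,j}(\alpha)=\sup_{\substack{h\in\operatorname{conv}H_j\\ \mu(h)\le\alpha}}\frac{\sum_{t\in I\cap O}h(x_t)}{|I\cap O|}.$$
The benchmark knows $\mu$ and the outliers, and may use a different test at each level and on each window.

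**Theorem 3.4.** *On a mixed stream, with probability at least $1-2\delta$, the detector of Theorem 3.1 is valid and satisfies the following for all $j$, all windows with $\pi>0$ and all $\alpha\in(0,1]$, with $\epsilon$ as in (1):*
$$\mathrm{ROC}_I(\alpha)\ge\mathrm{ROC}^*_{I,j}(\alpha)-\frac\epsilon\alpha-\frac{3\epsilon}\pi,\qquad
\int_0^1\mathrm{ROC}_I\ge\int_0^1\mathrm{ROC}^*_{I,j}-\frac{4\epsilon}\pi .$$

At $\alpha=0.05$, the first inequality bounds the excess FPR@95, the fraction of outliers accepted when 95% of inliers are accepted. The second bounds the AUROC deficit against every score whose threshold tests lie in $H_j$.

**All transformers at once.**

**Corollary 3.5.** *Let $\mathcal X$ be any measurable set of real input sequences of length $\tau$. One detector satisfies Theorems 3.1 and 3.4 simultaneously for all architectures with $W\le n$ parameters, with*
$$\epsilon= C\,\frac{\sqrt{d_{l,m}}+\ln(2nT/\delta)}{\sqrt{\min(n,|I|)}},\qquad d_{l,m}\le CW^4\tau^4 .$$
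*If some test in $H^{(l,m)}$ has level $0$ and flags all outliers in $I$, then flagging when $P_t\le\epsilon$ makes at most $5\epsilon|I|$ detection errors on $I$, whatever the outlier fraction.*

The last statement covers the non-overlapping case when a transformer separates the data, with no finiteness condition on $\mathcal X$. The bound on $d_{l,m}$ is classical and may be loose. In the range of Corollary 3.3, the dependence on $d_{l,m}$ is optimal whatever its true value.

## 4 A perspective on auxiliary outliers

**Why training on the stream is not enough.** Suppose we label all inputs seen so far as outliers, including the current one, and fit a test of level $\alpha$. The fitted test may flag the current input simply because it was trained to. Its level then says nothing about the false-alarm rate.

**Decoys.** We add held-out inliers to the outlier side. A fresh inlier can then improve the fit only as much as one more decoy does on average. Together, $N$ decoys improve the fit by at most about $\alpha N$, because no test of level $\alpha$ covers many more of them.

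Split the training sample into three parts of size $n$:

- a reference set with empirical measure $\rho$;
- decoys $z_1,\dots,z_n$, with prefixes $Z_i=\{z_1,\dots,z_i\}$;
- a calibration set with empirical measure $\nu$.

An *expert* is a triple $e=(j,I,\alpha)$ of a class index, a window and a level $\alpha\in\{1/n,\dots,1\}$. Its fit to a multiset $U$ is
$$\Phi_e(U)=\min_{c\in\{0,1,2,\dots\}}\ \sup_{h\in H_j}\big[U(h)-c\,(\rho(h)-\alpha)\big].$$
The supremum is a weighted classification problem, with $U$ labeled OOD and the reference set labeled ID.

For $t\in I$, let $U_t$ be the multiset $\{x_s:s\in I,\ s<t\}$, and let $N=\min(n,|I|)$. The expert flags $x$ according to how much $x$ improves the fit:
$$q_{e,t}(x)=\frac1N\sum_{i=0}^{N-1}\big[\Phi_e(U_t+Z_i+x)-\Phi_e(U_t+Z_i)\big].\tag{2}$$
Adding a point raises $\Phi_e$ by an amount in $[0,1]$, so $q_{e,t}$ is a test.

The increments in (2) telescope in two directions. Summing over the stream bounds the power, and summing over the decoys bounds the level.

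## 5 DORM

Our detector, **D**ecoy **O**utliers with **R**ank **M**erging, turns the experts into one p-value. Reporting the smallest level at which some expert flags would add up their false alarms. We merge them by the lemma below instead.

For a finite set $Q$ of tests, define *soft decision lists* by
$$\mathcal L_0=\{0,1\},\qquad \mathcal L_{r+1}=\mathcal L_r\cup\{qg,\ q+(1-q)g:\ q\in Q,\ g\in\mathcal L_r\}.$$
These are tests, and $|\mathcal L_r|\le2(2|Q|+1)^r$.

**Lemma 5.1 (Rank merging).** *Let $q_1,\dots,q_M\in Q$, with repetitions allowed, and let $a_i=\nu(q_i)$. There are distribution functions $F(\cdot\mid x)$ on $[0,1]$, computable in time polynomial in $M$ and $n$, such that:*

1. *$\nu(F(\alpha\mid\cdot))\le\alpha$ for all $\alpha$;*
2. *$\sum_iF(a_i\mid x)\ge\sum_iq_i(x)$ for every $x\in\mathcal X$;*
3. *for all $\alpha$ and integers $r\ge1$, the function $F(\alpha\mid\cdot)$ is the mean of a random test that lies in $\mathcal L_{2r}$ with probability at least $1-2M2^{-r}$.*

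Property 2 says that merging loses no total power at any input. Property 3 allows one calibration set to be reused in all rounds.

Let $E=JnT(T+1)/2$ be the number of experts, and set
$$M=ET,\quad L=\ln\frac{8nET}\delta,\quad r=\lceil\log_2(2Mn)\rceil,\quad \beta=\frac1n+\sqrt{\frac{2r\ln(2E+1)+L}n}.$$
Then $L=O(\Lambda)$ and $\beta=O(\Lambda/\sqrt n)$.

**Algorithm 1 (DORM).** Give each expert $e=(j,I,\alpha)$ the weight $w_e=1$ and the rate $\eta_e=1/(2\sqrt{|I|})$. Call it *active* in round $t$ if $t\in I$. In each round:

1. Let $\lambda_e\propto\eta_ew_e$ be a probability vector on the active experts. Round it to integers $M_e\ge0$ with $\sum_eM_e=M$ and $|M_e/M-\lambda_e|\le1/M$.
2. Apply Lemma 5.1 to the list containing $M_e$ copies of each $q_{e,t}$. Call the result $F^0_t$.
3. Observe $x_t$, draw $P^0_t\sim F_t^0(\cdot\mid x_t)$, and output $P_t=\min(1,P_t^0+\beta)$.
4. For each active $e$, put $\Delta_{e,t}=q_{e,t}(x_t)-F^0_t(\nu(q_{e,t})\mid x_t)$ and multiply $w_e$ by $1+\eta_e\Delta_{e,t}$.

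## 6 Related works

**Theory of OOD detection.** Fang et al. (2022; 2024), Zhou et al. (2024) and Garov and Chaudhuri (2025) study frozen detectors.

The closest positive result is that of Blanchard, Lee and Scott (2010). Given an i.i.d. unlabeled batch from the test mixture, they reduce novelty detection to Neyman–Pearson classification. Theorem 3.4 uses their observation that, at a fixed level, flagging more of the mixture means flagging more outliers. Katz-Samuels et al. (2022) and Du et al. (2024) develop this setting for OOD detection. Marandon et al. (2024) mix held-out inliers into the test batch, a precursor of our decoys.

The power guarantees in these works concern a batch from a fixed distribution. Ours concern immediate decisions on arbitrary sequences, at all levels and on all windows. Our notion of validity follows Bates et al. (2023).

**Adversarial inputs.** Goldwasser et al. (2020) handle arbitrary test inputs given as a batch. The sequential model of Goel et al. (2023) permits abstention on injected inputs. It was developed further by Yu and Blanchard (2026), Edelman and Goel (2026), Blanchard et al. (2026) and Montasser (2026). That model reveals labels to the learner. Balachandran (2026) studies how label-free adaptive detectors contaminate their own memory.

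**Techniques.** Telescoping over the stream is a form of the be-the-leader argument (Kalai and Vempala, 2005). Perturbation by samples from a base measure appears in smoothed online learning (Haghtalab et al., 2022).

The weight update is Prod (Cesa-Bianchi et al., 2007). We use it over windows as in Daniely et al. (2015), and for approachability in the sense of Blackwell (1956). The random pivots in Lemma 5.1 adapt the QuickSort argument of Ailon and Mohri (2008). Serving many operating points with one output is also the aim of omniprediction (Gopalan et al., 2022; Okoroafor et al., 2025), which uses labeled data.

## 7 Conclusion

Once a detector remembers its unlabeled inputs, OOD detection is learnable exactly when the class generalizes on inliers, and essentially at the same rate. For transformers this removes the need for a finite domain and for separated distributions. Held-out inliers suffice as auxiliary outliers to attain that rate.

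## Appendix A. Proof of Theorem 3.1

We prove three lemmas and then combine them.

### A.1 The decoy experts

**Lemma A.1.** *Fix $e=(j,I,\alpha)$, let $N=\min(n,|I|)$, and put $D=\max_{i\le N}\sup_{h\in H_j}|Z_i(h)-i\rho(h)|$.*

1. *Every $h\in H_j$ with $\rho(h)\le\alpha$ satisfies $\sum_{t\in I}q_{e,t}(x_t)\ge\sum_{t\in I}h(x_t)-2D$.*
2. *For each $t\in I$, with probability at least $1-e^{-2L}$, we have $\mu(q_{e,t})\le\alpha+D/N+\sqrt{L/N}$.*

*Proof.* Write $\Phi=\Phi_e$. Since $0\in H_j$, the supremum defining $\Phi$ is at least $c\alpha$. Hence the minimum over $c$ is attained, and $\Phi(\emptyset)=0$.

Let $U$ be any multiset and $i\le N$. If $c$ attains $\Phi(U)$, then using $c+i$ for $U+Z_i$ gives
$$\Phi(U+Z_i)\le\Phi(U)+i\alpha+D.\tag{3}$$
For $h\in H_j$ with $\rho(h)\le\alpha$, we also have
$$\Phi(U+Z_i)\ge U(h)+i\alpha-D.\tag{4}$$
To see (4), consider two cases. If $c\ge i$, the test $h$ has value
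$$U(h)+[Z_i(h)-i\rho(h)]+i\alpha+(c-i)(\alpha-\rho(h))\ge U(h)+i\alpha-D.$$
If $c<i$, the constant test $1$ has value $|U|+i-c(1-\alpha)\ge U(h)+i\alpha$.

For part 1, let $U=\{x_t:t\in I\}$. Telescoping (2) over $t$ gives
$$\sum_{t\in I}q_{e,t}(x_t)=\frac1N\sum_{i<N}\big[\Phi(U+Z_i)-\Phi(Z_i)\big].$$
Each bracket is at least $U(h)-2D$, by (4) and by (3) applied to the empty multiset.

For part 2, let $g_i(x)$ be the $i$-th bracket in (2). Telescoping over the decoys and using (3),
$$\sum_{i<N}g_i(z_{i+1})=\Phi(U_t+Z_N)-\Phi(U_t)\le N\alpha+D.$$
The stream is fixed. Given the reference set and $z_1,\dots,z_i$, the variable $g_i(z_{i+1})$ therefore lies in $[0,1]$ and has mean $\mu(g_i)$. By the Azuma–Hoeffding inequality,
$$\sum_{i<N}\mu(g_i)\le\sum_{i<N}g_i(z_{i+1})+\sqrt{NL}$$
with probability at least $1-e^{-2L}$. Divide by $N$. ∎

### A.2 Proof of Lemma 5.1

Order the tests so that $a_1\le\dots\le a_M$. We first make them nested and then restore their levels.

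**Step 1: random binary search.** Fix $x$ and write $q_i=q_i(x)$. Start with the index interval $[1,M]$. In the current interval $[u,v]$, choose a uniform pivot $k$. Move left to $[u,k-1]$ with probability $q_k$, and otherwise move right to $[k+1,v]$. The search ends in an empty interval $[Y,Y-1]$. Put
$$A_i(x)=\Pr[Y\le i],\qquad i=1,\dots,M.$$
Then $0\le A_1\le\dots\le A_M\le1$. We claim that
$$\sum_{i\le k}A_i(x)\le\sum_{i\le k}q_i(x)\quad\text{for all }k,\ \text{with equality for }k=M.\tag{5}$$

For the equality, we show by induction that a search started in $[u,v]$ has $\mathbb E[v+1-Y]=\sum_{i=u}^vq_i$. This is trivial for an empty interval. Otherwise let $s=v-u+1$. With all indices in $[u,v]$, the induction hypothesis gives
$$\begin{aligned}
s\,\mathbb E[v+1-Y]&=\sum_k\Big[q_k\Big(1+(v-k)+\sum_{i<k}q_i\Big)+(1-q_k)\sum_{i>k}q_i\Big]\\
&=\sum_kq_k+\sum_{i<k}\big[q_i+q_iq_k+(1-q_i)q_k\big]\\
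&=\sum_kq_k+\sum_{i<k}(q_i+q_k)=s\sum_kq_k .
\end{aligned}$$
Since $\sum_iA_i=\mathbb E[M+1-Y]$, the equality follows.

For the inequality, replace $q_i$ by $1$ for all $i>k$, and mark the new quantities with primes. Couple the two searches by using the same pivots and the same uniform variables for their moves. If they ever diverge, the new search goes left and the old one goes right. Thus $Y'\le Y$ and $A'_i\ge A_i$.

The new search never moves right at a pivot above $k$, so $Y'\le k+1$ and $A_i'=1$ for $i>k$. The equality already proved now gives $\sum_{i\le k}A'_i=\sum_{i\le k}q_i$. This proves (5).

**Step 2: restoring the levels.** Let $b_i=\nu(A_i)$. Both $a$ and $b$ are nondecreasing. By (5), the gaps $\gamma_k=\sum_{i\le k}(a_i-b_i)$ are nonnegative, with $\gamma_0=\gamma_M=0$.

We construct a doubly stochastic matrix $S$ that satisfies $Sb=a$ and maps nondecreasing vectors to nondecreasing vectors. This is an order-preserving form of the Hardy–Littlewood–Pólya majorization theorem.

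If some gap is positive, choose $u<v$ with $\gamma_{u-1}=\gamma_v=0$ and $\gamma_k>0$ for $u\le k<v$. Consider the linear map that moves each coordinate in $[u,v]$ a fraction $\theta$ of the way to the mean of these coordinates. It is doubly stochastic and preserves nondecreasing vectors.

Applied to $b$, this map changes only the gaps with $u\le k<v$. At $\theta=1$ these gaps are nonpositive, because $a$ is nondecreasing and has the same sum as $b$ on $[u,v]$. Stop at the first $\theta$ for which one of them vanishes. All gaps remain nonnegative, and one more is zero. After at most $M$ such steps, $b$ has become $a$. Let $S$ be the product of the maps used.

Set $B_i=\sum_kS_{ik}A_k$. Then
$$0\le B_1\le\dots\le B_M\le1,\qquad\nu(B_i)=a_i,\qquad\sum_iB_i(x)=\sum_iq_i(x)\ \text{ for every }x.$$
For $\alpha<1$, let $F(\alpha\mid x)=B_i(x)$ for the largest $i$ with $a_i\le\alpha$, or $0$ if there is none. Let $F(1\mid x)=1$. This is a distribution function with property 1. Property 2 follows from $F(a_i\mid x)\ge B_i(x)$.

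The $A_i$ are computed by dynamic programming over intervals, so the construction takes polynomial time.

**Step 3: short lists.** Generate all pivots in advance from uniformly random priorities. They form a random binary search tree that does not depend on $x$.

Given the tree, $\Pr[Y\le i]$ is computed along the path from the root to node $i$. At node $i$ it equals $q_i$. At an ancestor $k<i$ it equals $q_k+(1-q_k)g$, and at an ancestor $k>i$ it equals $q_kg$, where $g$ is the value at the next node of the path. It is therefore a soft decision list whose length is the number of nodes on the path.

A node $k<i$ is an ancestor of $i$ exactly when it has the highest priority in $[k,i]$. These are record events of a random permutation. They are independent, with probabilities $1/(i-k+1)$. The number $R$ of such ancestors thus satisfies
$$\mathbb E\,2^R=\prod_{s=2}^i\Big(1+\frac1s\Big)\le M,$$
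so $\Pr[R\ge r]\le M2^{-r}$. The same holds for ancestors $k>i$. The path therefore has at most $2r$ nodes, except with probability $2M2^{-r}$.

Each $F(\alpha\mid\cdot)$ is $0$, $1$ or a convex combination of the $A_i$. This proves property 3. ∎

### A.3 The weights

**Lemma A.2.** *In every run, each expert $e=(j,I,\alpha)$ satisfies $\sum_{t\in I}\Delta_{e,t}\le2(2+\ln E)\sqrt{|I|}$.*

*Proof.* Property 2 of Lemma 5.1 gives $\sum_eM_e\Delta_{e,t}\le0$. Since $|\Delta_{e,t}|\le1$, it follows that $\sum_e\lambda_e\Delta_{e,t}\le E/M=1/T$.

In round $t$ the total weight changes by $\big(\sum_{e\text{ active}}\eta_ew_e\big)\sum_e\lambda_e\Delta_{e,t}$. It thus grows by a factor of at most $1+1/T$. All weights stay positive, so at the end $\ln w_e\le1+\ln E$ for every $e$.

Using $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, we also have $\ln w_e\ge\eta_e\sum_{t\in I}\Delta_{e,t}-\frac14$. Compare the two bounds. ∎

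### A.4 Completing the proof

Consider four families of events.

**(E1)** For all $j\le J$ and $1\le i\le n$,
$$\sup_{h\in H_j}|Z_i(h)-i\mu(h)|\le iG_i(H_j)+\sqrt{iL},\qquad\sup_{h\in H_j}|\rho(h)-\mu(h)|\le G_n(H_j)+\sqrt{L/n}.$$
By McDiarmid's inequality, this fails with probability at most $J(n+1)e^{-2L}$.

**(E2)** The bound of Lemma A.1(2) holds for all $e$ and $t$. This fails with probability at most $ETe^{-2L}$.

**(E3)** For every $t$, each list $g\in\mathcal L_{2r}$ built from the active tests $q_{e,t}$ satisfies $|\mu(g)-\nu(g)|\le\beta-1/n$. These lists do not depend on the calibration set, although the weights do. By Hoeffding's inequality and the bound on $|\mathcal L_{2r}|$, this fails with probability at most $4Te^{-2L}$.

**(E4)** For all windows $I$ and all $a\in\{1/n,\dots,1\}$,
$$\#\{t\in I:P_t\le a\}\ge\sum_{t\in I}F_t(a\mid x_t)-\sqrt{|I|L}.$$
By the Azuma–Hoeffding inequality, this fails with probability at most $nT^2e^{-2L}$.

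By the choice of $L$, all four hold with probability at least $1-\delta$. Assume that they do.

*Validity.* Properties 1 and 3 of Lemma 5.1, together with (E3) and $2M2^{-r}\le1/n$, give $\mu(F^0_t(a\mid\cdot))\le a+\beta$ for all $a\in[0,1]$. For $\alpha<1$ we have $F_t(\alpha\mid x)=F^0_t(\alpha-\beta\mid x)$, which is $0$ when $\alpha<\beta$. Hence the run is valid.

*Domination.* Fix $j$, $I$ and $h\in H_j$. Put $N=\min(n,|I|)$ and $\kappa=G_N(H_j)+\sqrt{L/N}$. Let $\alpha$ be the least positive multiple of $1/n$ with $\alpha\ge\rho(h)$, and let $e=(j,I,\alpha)$.

By (E1) and the monotonicity properties of $G$, we have $D\le2N\kappa$ and $\alpha\le\mu(h)+\kappa+1/n$. Since $q_{e,t}\in\mathcal L_1$, (E2) and (E3) give
$$\nu(q_{e,t})+\beta\le\mu(h)+4\kappa+2\beta+1/n\qquad\text{for all }t\in I .$$
Round the right side up to a multiple $a$ of $1/n$. For a suitable $C$ in (1), $a\le\mu(h)+\epsilon$.

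If $a\ge1$, every round has $P_t\le a$ and we are done. Otherwise $F_t(a\mid x_t)\ge F^0_t(\nu(q_{e,t})\mid x_t)=q_{e,t}(x_t)-\Delta_{e,t}$. By (E4) and Lemmas A.1 and A.2,
$$\#\{t\in I:P_t\le a\}\ge\sum_{t\in I}h(x_t)-4N\kappa-2(2+\ln E)\sqrt{|I|}-\sqrt{|I|L}.$$
Since $N\le|I|$, the subtracted terms total at most $\epsilon|I|$.

*Computation.* The expression minimized in $\Phi_e(U)$ is convex in $c$. It equals $|U|$ at $c=0$ and is at least $c\alpha$, so it has a minimizer $c\le n|U|$. Binary search finds one with $O(\log(2nT))$ oracle calls. The algorithm needs polynomially many values of the functions $\Phi_e$, and its other steps take polynomial time. ∎

## Appendix B. Proof of Theorem 3.2

**Lemma B.1.** *For any detector on a mixed stream, there are i.i.d. uniform variables $(V_t)_{t\notin O}$ such that $V_t\le P_t$ for all $t\notin O$ whenever the run is valid.*

*Proof.* For $t\notin O$, given the past and the detector's state, $P_t$ has distribution function $\bar F_t(a)=\mu(F_t(a\mid\cdot))$. Draw $V_t$ uniformly from $[\bar F_t(P_t-),\bar F_t(P_t)]$. This randomized probability integral transform is uniform given the past. On a valid run, $V_t\le\bar F_t(P_t)\le P_t$. ∎

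**Part 1.** Draw the stream i.i.d. from $\mu$, and let $\mu_T$ be its empirical measure. By the Dvoretzky–Kiefer–Wolfowitz (DKW) and McDiarmid inequalities, with probability at least $1-3e^{-8}$,
$$\frac{\#\{t:V_t\le a\}}T\le a+\frac2{\sqrt T}\ \text{ for all }a\ge0,\qquad\sup_h|\mu_T(h)-\mu(h)|\ge G_T-\frac2{\sqrt T}.$$
With positive probability, the run is also valid and $\epsilon$-dominates $H$. Then $\mu_T(h)-\epsilon\le\mu(h)+\epsilon+2/\sqrt T$ for all $h$. Closure under complements gives $G_T\le2\epsilon+4/\sqrt T$.

**Part 2.** First let $T\le n$, and take $\mu$ uniform on the $d$ shattered points. Then $G_T$ is the expected total variation distance between $\mu_T$ and $\mu$, namely
$$G_T=\frac d{2T}\,\mathbb E|\xi|,\qquad \xi=\mathrm{Bin}(T,1/d)-T/d.$$
Since $T\ge d$, we have $\mathbb E\xi^4\le C(\mathbb E\xi^2)^2$. Hölder's inequality then bounds $\mathbb E|\xi|$ below by a constant times $\sqrt{T/d}$. Part 1 gives the claim when $d_0$ is large enough.

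Now let $T>n$. Put $k=\lfloor d/2\rfloor$ and $\gamma=\sqrt{k/n}/14$. Label $2k$ shattered points as $(i,\pm)$. For a uniformly random $\sigma\in\{\pm1\}^k$, let
$$\mu_\sigma(i,\pm)=\frac{1\pm\sigma_i\gamma}{2k}.$$
Draw the stream i.i.d. from the uniform distribution $u$ on these points. It carries no information about $\sigma$.

Some $h_\sigma\in H$ flags exactly the lighter point of each pair, so $\mu_\sigma(h_\sigma)=(1-\gamma)/2$ and $u(h_\sigma)=1/2$. Let $a=(1-\gamma)/2+\epsilon$ and $f(x)=\frac1T\sum_tF_t(a\mid x)$.

Validity gives $\mu_\sigma(f)\le a$. Domination and two applications of Azuma–Hoeffding give $u(f)\ge\frac12-\epsilon-4/\sqrt T$. Both bounds hold together with probability at least $0.7$. Moreover,
$$u(f)-\mu_\sigma(f)=\frac\gamma2\,\Gamma,\qquad\Gamma=\frac1k\sum_i\sigma_i\big(f(i,-)-f(i,+)\big)\in[-1,1].$$
If $2\epsilon+4/\sqrt T\le\gamma/20$, then $\Gamma\ge0.9$ with probability at least $0.7$, and so $\mathbb E\Gamma\ge0.33$.

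On the other hand, changing one sign of $\sigma$ changes $\mu_\sigma$ by at most $8\gamma^2/k$ in $\chi^2$-divergence, and hence in KL divergence. By Pinsker's inequality, the law of the $3n$ training points changes by at most $\gamma\sqrt{12n/k}<1/4$ in total variation. Each summand of $\Gamma$ therefore has expectation below $1/4$, a contradiction.

Thus $\epsilon>\gamma/40-2/\sqrt T\ge c_0\sqrt{d/n}$ when $d_0$ is large enough. ∎

## Appendix C. Proofs of Theorem 3.4 and Corollary 3.5

**Theorem 3.4.** Replacing $H_j$ by its convex hull changes neither $\Phi_e$ nor $G_N$. So Theorem 3.1 holds for $\operatorname{conv}H_j$ with the same detector. Apply it conditionally on the stream.

The inliers in the stream are i.i.d. Use Lemma B.1, the DKW and McDiarmid inequalities, and a union bound over windows and classes. Outside a further event of probability $\delta$, for all $I$, $j$, $a\ge0$ and $h\in\operatorname{conv}H_j$,
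$$\#\{t\in I\setminus O:P_t\le a\}\le a|I\setminus O|+\sqrt{|I|L},\tag{6}$$
$$\sum_{t\in I\setminus O}h(x_t)\ge\mu(h)|I\setminus O|-|I|G_{|I|}(H_j)-\sqrt{|I|L}.$$
We may take $C$ in (1) large enough that $\epsilon\ge G_{|I|}(H_j)+2\sqrt{L/|I|}$. Subtracting the inlier rounds from the domination inequality then gives
$$\#\{t\in I\cap O:P_t\le\mu(h)+\epsilon\}\ge\sum_{t\in I\cap O}h(x_t)-3\epsilon|I|.\tag{7}$$
Hence $\mathrm{ROC}_I(\alpha)\ge\mathrm{ROC}^*_{I,j}(\alpha-\epsilon)-3\epsilon/\pi$ for $\alpha\ge\epsilon$. Integrating proves the second claim.

Multiplying a test by $1-\epsilon/\alpha$ shows that $\mathrm{ROC}^*_{I,j}(\alpha-\epsilon)\ge\mathrm{ROC}^*_{I,j}(\alpha)-\epsilon/\alpha$. This proves the first claim for $\alpha\ge\epsilon$. For $\alpha<\epsilon$ it is trivial. ∎

**Corollary 3.5.** We use the Karpinski–Macintyre bound in the form of Anthony and Bartlett (1999, Theorem 8.14). A binary class with $W$ real parameters, evaluated by at most $s$ arithmetic operations, exponentials and comparisons, has VC dimension $O(W^2s^2)$.

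A forward pass and the threshold test take $s=O(W\tau^2)$ such operations. For the energy score, exponentiate both sides of the comparison. Thus $d_{l,m}=O(W^4\tau^4)$.

An architecture with $W\le n$ is specified by six positive integers, each at most $n$. Apply Theorems 3.1 and 3.4 with $J\le n^6$ and $G_N\le C\sqrt{d_{l,m}/N}$. For the last assertion, (7) bounds the missed outliers by $3\epsilon|I|$, and (6) bounds the false alarms by $2\epsilon|I|$. ∎

## Appendix D. Applicability and discussion

### D.1 Is memory necessary?

Yes, by the kind of argument behind the known impossibility theorems. Let $\mu$ be uniform on $[0,1]$ and let $H$ contain the indicators of single points. Suppose that $F_t$ depends only on the training sample. Draw one point $x\sim\mu$ and repeat it $T$ times.

Counting valid runs only, the expected fraction of rounds with $P_t\le\epsilon$ is at most $\epsilon$. Dominating the indicator of $x$ requires a fraction of at least $1-\epsilon$. Hence $\frac34(1-\epsilon)\le\epsilon$, so $\epsilon\ge3/7$ for all $n$ and $T$.

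### D.2 What if the outliers react to the detector?

Theorem 3.1 needs the stream to be independent of the training sample. On a finite domain this assumption can be dropped.

A binary class of VC dimension $d$ then has at most $(|\mathcal X|+1)^d$ members. Run Algorithm 1 with experts $e=(h,I)$ and tests $q_{e,t}=h$, taking $E$ to be the number of these experts. The lists in (E3) no longer depend on the stream, Lemma A.2 holds for every run, and (E4) is a martingale bound. Events (E1) and (E2) are not needed.

The proof therefore gives validity and domination with
$$\epsilon=O\!\left(\frac{d\ln(|\mathcal X|+1)+\ln(2nT/\delta)}{\sqrt{\min(n,|I|)}}\right),$$
even against an adversary who sees the training sample and all past outputs. This variant enumerates the class.

### D.3 Limitations

The guarantees concern detectors with memory, so they do not contradict the impossibility theorems for frozen ones. On infinite domains we do not treat streams that depend on the detector's outputs. The reduction is polynomial but large, and it assumes exact risk minimization, which gradient training need not achieve. We have not run experiments, and we do not know whether the logarithm in (1) is necessary.
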